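# On the number of strokes needed to harvest energy from anisotropic fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped Brownian particle with two degrees of freedom (DoF) at temperatures $T_1>T_2$ can deliver work when its centered quadratic trap is varied cyclically. The known speed limits for this engine require a constraint on the entropy of the particle. We impose no such constraint and ask how many settings of the trap are needed. A stroke consists of a sudden change of the stiffness matrix followed by complete relaxation. We prove that three strokes never produce work, whatever the temperatures, and that four do when $T_1/T_2\ge 2.2\times10^5$. For $T_1\le4T_2$ we determine the least number of strokes exactly. It is $37$ when $T_1=2T_2$, and it grows as $4\pi(T_1+T_2)/(T_1-T_2)$ near equilibrium. A sharp efficiency bound follows for every number $N\ge19$ of strokes and all temperatures. Finally, two strokes fail in every dimension, while a third DoF permits a three-stroke engine at large temperature ratios.

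## I. Introduction

The Brownian gyrator [1] is a minimal model of a machine in permanent contact with two heat baths. Movilla Miangolarra *et al.* [2] showed that extracting work from it by cycling the trap is an isoperimetric problem (see also [3]). They derived a speed limit for cycles of constant entropy. Ventura Siches, Movilla Miangolarra and Georgiou [4] let the entropy vary and found that suitably tilted cycles can run faster. Recently Zhao and Xu [5] obtained the sharp minimal periods for constant entropy and for entropy bounded below, and showed that prescribing only the initial entropy leaves no minimal period. Some such constraint is unavoidable, because the protocols $K(t)$ and $cK(ct)$ for the stiffness deliver the same work per cycle.

Here we study a limitation that is unaffected by this rescaling: the number of strokes in the cycle. Each stroke is a quench followed by complete relaxation, as in the step processes of [6]. To our knowledge this number has not been studied for the gyrator. We show that it is always at least four, that four is attained at large temperature ratios, and that it is given by an explicit formula when $T_1\le4T_2$. The freedom to vary the entropy, introduced in [4], is what reduces the problem to a scalar inequality.

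Mathematically, the question is whether minus the steady-state covariance is an $N$-cyclically monotone function of the stiffness. For linear maps, Asplund [7] settled this by a sector condition on the numerical range, of which our local analysis is the analogue. For the gyrator the local condition does not decide the matter at all temperatures, so large cycles need a separate argument. That argument uses Popoviciu's inequality [8], the discrete Wirtinger inequality [9] and a Fourier embedding in the manner of [10]. The idea of controlling a cubic term by the second spectral gap of the cycle is borrowed from work on log-Sobolev inequalities [11].

## II. Model

The position $X_t\in\mathbb R^2$ obeys
$$dX_t=-\gamma^{-1}K(t)X_t\,dt+\sqrt{2k_BT/\gamma}\;dB_t,\qquad T=\operatorname{diag}(T_1,T_2),$$
with $T_1>T_2>0$. If the stiffness $K$ is held at a symmetric positive definite value, the state relaxes to the centered Gaussian whose covariance is the unique solution of
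$$K\Sigma+\Sigma K=2k_BT.\tag{1}$$

An *$N$-stroke cycle* is a list $K_1,\dots,K_N$ of such matrices, with indices taken modulo $N$. In each stroke the stiffness jumps from $K_j$ to $K_{j+1}$, and the covariance then relaxes from $\Sigma_j$ to $\Sigma_{j+1}$. Work is exchanged only at the jumps, so the output per cycle is
$$\mathcal W=\tfrac12\sum_{j}\operatorname{Tr}[(K_j-K_{j+1})\Sigma_j].\tag{2}$$
We call the cycle an *engine* if $\mathcal W>0$, and write $N_{\min}$ for the least number of strokes of an engine. Repeating a setting leaves $\mathcal W$ unchanged, so engines exist for every $N\ge N_{\min}$. By continuity, an engine still delivers work if the holding times are long but finite.

Put
$$\bar T=\frac{T_1+T_2}{2},\qquad \tau=\frac{T_1-T_2}{T_1+T_2},\qquad w_0=\sqrt{1-\tau^2},$$
and define $w_*\in(0,1)$ and $\alpha\in(0,\pi/4)$ by
$$\frac{w_*^3}{2-w_*}=w_0^2,\qquad \sin^2\alpha=\frac{1-w_*}{2+w_*+w_*^2}.\tag{3}$$
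As $T_1/T_2$ increases from $1$ to $\infty$, $w_*$ decreases from $1$ to $0$ and $\alpha$ increases from $0$ to $\pi/4$. Near equilibrium, $\alpha=\tau/4+O(\tau^3)$. The next section establishes the following.

**Theorem.** *For the gyrator with two DoF and complete relaxation in each stroke:*

*(i) At all temperatures, $4\le N_{\min}\le\lfloor\pi/\alpha\rfloor+1$.*

*(ii) If $T_1\le4T_2$, then $N_{\min}=\lfloor\pi/\alpha\rfloor+1$.*

*(iii) If $T_1\ge2.2\times10^5\,T_2$, then $N_{\min}=4$.*

Since $\pi/\alpha>4$, part (iii) shows that the formula in (ii) cannot hold at all temperatures. Some values from (ii) are:

| $T_1/T_2$ | 1.1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\pi/\alpha$ | 263.7 | 36.3 | 22.96 | 18.25 |
| $N_{\min}$ | 264 | 37 | 23 | 19 |

## III. Results and analysis

We use coordinates in which (1) becomes a shift. Every stiffness matrix can be written uniquely as $K=k\,M(a,v)^{-1}$, where $k>0$, $a,v\in\mathbb R$ and
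$$M(a,v)=\begin{pmatrix}\cosh a\cosh v+\sinh a&\cosh a\sinh v\\ \cosh a\sinh v&\cosh a\cosh v-\sinh a\end{pmatrix}.$$
This matrix has determinant $1$ and inverse $M(-a,-v)$. Multiplying out, the anticommutator of $M(a,v)^{-1}$ and $M(a+h,v)$ is diagonal, with entries $2(\cosh h\pm\sinh h\cosh v)$. Hence
$$\Sigma=\frac{k_B\bar T}{k\cosh h}\,M(a+h,v),\qquad \tanh h=\frac{\tau}{\cosh v}.\tag{4}$$
We also introduce the angle $\vartheta\in(0,\arcsin\tau]$, and from now on use $t$ and $w$ for
$$t=\sin\vartheta=\tanh h,\qquad w=\cos\vartheta=1/\cosh h.$$
Then $w_0\le w<1$ and $\tau^2\tanh^2v=w^2-w_0^2$. Throughout, $\Delta u_j=u_{j+1}-u_j$, $\langle\cdot\rangle$ is the average over $j$, and $f=\log\cosh$.

### A. Geometric analysis

Substituting (4) into (2) gives
$$\mathcal W=k_B\bar T\sum_j\Big(1-\frac{k_{j+1}}{k_j}\frac{P_j}{\cosh h_j}\Big),\tag{5}$$
$$P_j=\cosh d_j\,\cosh^2\frac{\Delta v_j}{2}+\cosh e_j\,\sinh^2\frac{\Delta v_j}2 ,$$
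where $d_j=a_j+h_j-a_{j+1}$ and $e_j=a_j+h_j+a_{j+1}$. Note that $\langle d\rangle=\langle h\rangle$.

By (4), choosing $k_j$ amounts to choosing the entropy of the $j$th state. By the inequality of arithmetic and geometric means, the best choice makes all terms in (5) equal. This is the discrete counterpart of the tilt in [4], and it gives
$$\max_{k_1,\dots,k_N}\mathcal W=Nk_B\bar T\,(1-e^{-F}),\qquad F=\langle\log P\rangle-\langle f(h)\rangle.\tag{6}$$
Thus *an $N$-stroke engine exists if and only if $F<0$ for some $(a_j,v_j)_{j=1}^N$.* We need two estimates, both valid at all temperatures.

The first eliminates the $a_j$. Fix $\varphi\in[0,\pi/2)$. For $0\le\xi<1$ let
$$\Phi(\xi)=\min_{d\in\mathbb R}\Big[\log\frac{\cosh d+\xi}{1-\xi}-d\sin\varphi\Big].$$
The bracket is strictly convex and coercive in $d$. At the minimizer, $y=1/(\cosh d+\xi)$ satisfies $y\sinh d=\sin\varphi$, so that $(1-\xi y)^2-y^2=\sin^2\varphi$. Solving for $y$ gives
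$$\Phi'(\xi)=y+\frac1{1-\xi}=\frac{1+\sqrt{\cos^2\varphi+\xi^2\sin^2\varphi}}{1-\xi^2}\ge1+\cos\varphi .$$
With $\xi=\tanh^2(\Delta v_j/2)$ we have $P_j\ge(\cosh d_j+\xi)/(1-\xi)$. Therefore
$$\log P_j\ge d_j\sin\varphi+\Phi(0)+(1+\cos\varphi)\,\xi.$$
Averaging, and using $\langle d\rangle=\langle h\rangle$, we obtain
$$F\ge(1+\cos\varphi)\Big\langle\tanh^2\frac{\Delta v}2\Big\rangle-\langle B(\vartheta)\rangle,\tag{7}$$
where, since $dh=d\vartheta/\cos\vartheta$,
$$B(\vartheta)=f(h)-h\sin\varphi-\Phi(0)=\int_\varphi^{\vartheta}\frac{\sin s-\sin\varphi}{\cos s}\,ds .$$

The second estimate compares increments of $\vartheta$ and $v$. For any two values $v,v'$, the addition formulas give
$$(w+w')\tan\frac{\vartheta-\vartheta'}2=t-t'=(t'\tanh v+t\tanh v')\tanh\frac{v'-v}2.\tag{8}$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}(t'\tanh v+t\tanh v')^2&\le(t'^2w+t^2w')\Big(\frac{\tanh^2v}{w}+\frac{\tanh^2v'}{w'}\Big)\\&=\frac{(w+w')^2}{\tau^2}(1-ww')\Big(1-\frac{w_0^2}{ww'}\Big).\end{aligned}$$
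Consequently, with $\hat w=\sqrt{ww'}\in[w_0,1)$,
$$\tan^2\frac{\vartheta-\vartheta'}2\le2(1+\hat w)\,S(\hat w)\tanh^2\frac{v-v'}2,\qquad S(w):=\frac{(1-w)(w^2-w_0^2)}{2\tau^2w^2}.\tag{9}$$
The factor $2(1+\hat w)S(\hat w)$ is at most $1$, because $1-\hat w^2\le\tau^2$. The function $S$ vanishes at $w_0$ and at $1$, and its only critical point in between satisfies $w^3=w_0^2(2-w)$. Substituting from (3),
$$\max_{[w_0,1]}S=S(w_*)=\sin^2\alpha .\tag{10}$$

### B. Local analysis

Let $N\ge3$ and take $v_j=v+\epsilon\cos(2\pi j/N)$. Set $a_1=-\langle h\rangle/2$ and $a_{j+1}=a_j+h_j-\langle h\rangle$, which closes up after $N$ steps. Then $d_j=\langle h\rangle$ and $e_j=O(\epsilon)$. Since $f''=w^2$,
$$F=\frac{1+w}4\langle(\Delta v)^2\rangle-\frac{w^2}{2}\operatorname{Var}h+O(\epsilon^3),$$
with $w$ evaluated at the operating point $v$. From (4), $w^2(dh/dv)^2=2(1+w)S(w)$, and so
$$F=\frac{(1+w)\epsilon^2}{2}\Big[\sin^2\frac\pi N-S(w)\Big]+O(\epsilon^3).\tag{11}$$
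Choosing $v$ so that $w=w_*$, we conclude that *an engine exists whenever $N>\pi/\alpha$.* This is the upper bound in (i). In particular, five strokes suffice when $T_1/T_2\ge691$.

It is instructive to compare with cycles of constant entropy, as in [2]. There $k_j\cosh h_j$ is constant. Put $\beta_j=d_j-h_{j+1}$, so that $\langle\beta\rangle=0$. To second order about a constant cycle, (5) gives
$$-\frac{\mathcal W}{Nk_B\bar T}=\Big\langle\frac{\beta_j^2}2+(t_{j+1}-\langle t\rangle)\beta_j+\frac{1+w\cosh e}{4}(\Delta v_j)^2\Big\rangle\ge\frac{1+w}4\langle(\Delta v)^2\rangle-\frac12\operatorname{Var}t .$$
The negative term is smaller than before by a factor $w^2$. By inequality (12) below, positive work at this order requires $\sin^2(\pi/N)<w^2S(w)\le w^2(1-w)/2\le2/27$. Thus isentropic cycles need at least twelve strokes to deliver work at second order in their amplitude, however large the temperature ratio.

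### C. General cycles

We now allow jumps of any size.

**Three strokes.** Since $P_j\ge\cosh d_j\cosh^2(\Delta v_j/2)$ and $f$ is convex,
$$F\ge\Big\langle\log\cosh^2\frac{\Delta v}2\Big\rangle+f(\langle h\rangle)-\langle f(h)\rangle .$$
Popoviciu's inequality [8] states that, for convex $f$ and three numbers $h_j$,
$$\langle f(h)\rangle+f(\langle h\rangle)\ge2\Big\langle f\Big(\frac{h_j+h_{j+1}}2\Big)\Big\rangle.$$
Hence, for $N=3$,
$$F\ge\Big\langle\log\cosh^2\frac{\Delta v_j}2-\log\frac{\cosh h_j\cosh h_{j+1}}{\cosh^2\frac{h_j+h_{j+1}}2}\Big\rangle .$$
Each term is nonnegative, because (9) gives
$$\frac{\cosh h\cosh h'}{\cosh^2\frac{h+h'}2}=\frac{2}{1+ww'+tt'}=1+\tan^2\frac{\vartheta-\vartheta'}2\le1+\tanh^2\frac{v-v'}2\le\cosh^2\frac{v-v'}2 .$$
Thus *there is no engine with three or fewer strokes.* This completes the proof of (i).

**Four strokes.** By (11), the small cycles above fail when $N=4$, but a large one can succeed. Take, in any unit of stiffness,
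$$K_1,\dots,K_4=\begin{pmatrix}1000&0\\0&1\end{pmatrix},\ \begin{pmatrix}1000&50\\50&200\end{pmatrix},\ \begin{pmatrix}1000&80\\80&80\end{pmatrix},\ \begin{pmatrix}1000&40\\40&8\end{pmatrix}.$$
The Appendix shows that
$$2\mathcal W/k_B>9.2\times10^{-4}\,(T_1-T_2)-197\,T_2.$$
This is positive for $T_1\ge2.2\times10^5\,T_2$, which proves (iii).

**Many strokes.** Put $\lambda=4\sin^2(\pi/N)$. The form $\langle|\Delta u|^2\rangle$ has eigenvalue $4\sin^2(\pi m/N)$ on the $m$th Fourier mode. This gives the discrete Wirtinger inequality [9] for complex sequences,
$$\langle|\Delta u|^2\rangle\ge\lambda\operatorname{Var}u=\frac{\lambda}{2N^2}\sum_{i,j}|u_i-u_j|^2.\tag{12}$$

A first bound is immediate. In (7) take $\sin\varphi=\langle t\rangle$, so that $\cos\varphi\ge w_0$ and $\langle B\rangle\le\operatorname{Var}t/(2w_0^2)$. By (8), $|\Delta t|\le\tau|\tanh(\Delta v/2)|$. Then (12) shows that, at all temperatures, an engine must satisfy
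$$\sin^2\frac\pi N<\frac{\tau^2}{8w_0^2(1+w_0)} .$$
Together with (i), this gives for instance $8\le N_{\min}\le12$ at $T_1=10T_2$.

To prove (ii) we must lose nothing at second order. Let $T_1\le4T_2$, so that $0<\vartheta_j\le\arcsin(3/5)<0.644$. Since settings may be repeated, it suffices to show that $F\ge0$ for $N=\lfloor\pi/\alpha\rfloor$. For this $N$ we have $N\ge18$ and $4\sin^2\alpha\le\lambda$. Put
$$\varphi=\langle\vartheta\rangle,\qquad x_j=\vartheta_j-\varphi,\qquad m_n=\langle x^n\rangle,\qquad\sigma=\tan(\varphi/2)\le\tfrac13,$$
$$\mathcal C=2(1+\cos\varphi)\Big\langle\tanh^2\frac{\Delta v}2\Big\rangle.$$
By (7), it is enough to prove $\mathcal C\ge2\langle B\rangle$. The Appendix shows that
$$2\langle B\rangle\le m_2+\frac{\tan\varphi}3\,m_3+\frac13m_4.\tag{13}$$

We bound $\mathcal C$ from below in two ways. Both start from (9) and (10), together with the elementary inequalities
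$$1+\hat w\le2\cos\frac\vartheta2\cos\frac{\vartheta'}2,\qquad \frac{\cos(\varphi/2)}{\cos(\vartheta/2)}\ge e^{\sigma x/2+x^2/8},\qquad\tan^2u\ge u^2e^{2u^2/3}.$$
These follow, respectively, from Cauchy–Schwarz, from $(-\log\cos\frac\vartheta2)''\ge\frac14$, and from the positivity of the Taylor coefficients of $\log(\tan u/u)$. Using also $e^y\ge1+y$, we get for all pairs $i,j$
$$2(1+\cos\varphi)\tanh^2\frac{v_i-v_j}2\ge\frac{G(x_i,x_j)}{\lambda},\tag{14}$$
$$G(x,x')=(x-x')^2\Big[1+\frac\sigma2(x+x')+\frac{x^2+x'^2}8+\frac{(x-x')^2}6\Big].$$

For the first bound, apply (14) to consecutive pairs. Since $x^2+x'^2\ge(x+x')^2/2$,
$$G(x_j,x_{j+1})\ge(1-\sigma^2)(\Delta x_j)^2+\big(\Delta(\sigma x+x^2/4)_j\big)^2 .$$
Write $x=p+r$, where $p$ is the projection on the Fourier modes $\pm1$, and let $R=\langle r^2\rangle^{1/2}$. The eigenvalues listed above give
$$\langle(\Delta x)^2\rangle\ge\lambda\big[m_2+(4\cos^2\tfrac\pi N-1)R^2\big].$$
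To the second term we apply (12), noting that $\operatorname{Var}(\sigma x+x^2/4)\ge\sigma^2m_2+\sigma m_3/2$. Because $\frac89(4\cos^2\frac\pi{18}-1)>\frac52$, we obtain
$$\mathcal C\ge m_2+\frac\sigma2m_3+\frac52R^2.\tag{15}$$

For the second bound we use the standard Fourier integral
$$\tanh^2\frac{v-v'}2=\int_0^\infty\big|e^{i\omega v}-e^{i\omega v'}\big|^2\frac{2\omega}{\sinh\pi\omega}\,d\omega .$$
Apply (12) to $u_j=e^{i\omega v_j}$, integrate over $\omega$, and only then use (14). This gives
$$\mathcal C\ge\frac1{2N^2}\sum_{i,j}G(x_i,x_j)=m_2+\frac\sigma2m_3+\frac7{24}m_4+\frac58m_2^2.\tag{16}$$

Suppose now that $\mathcal C<2\langle B\rangle$, and let $q=\sqrt{m_4}$, which is then positive. The Appendix shows that
$$|m_3|\le2qR,\qquad q\le1.225\,m_2+1.1\,R.\tag{17}$$
Moreover,
$$\frac{\tan\varphi}3-\frac\sigma2=\sigma\Big(\frac{2}{3(1-\sigma^2)}-\frac12\Big)\in\Big[0,\frac1{12}\Big].$$
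Comparing (13) with (15) and (16) therefore yields
$$\frac16qR+\frac13q^2>\max\Big\{\frac52R^2,\ \frac7{24}q^2+\frac58m_2^2\Big\}.$$
The first entry forces $R<\frac25q$. The second then gives $\frac{13}{120}q^2>\frac58m_2^2$, so $q>2.4\,m_2$. But (17) gives $q\le1.225\,m_2+0.44\,q$, so $q<2.2\,m_2$. This contradiction proves (ii).

### D. Efficiency at a given number of strokes

For fixed stiffness matrices, $\mathcal W$ is linear in $T$. We may thus write
$$\mathcal W=k_B\bar T(\tau\mathcal A-\mathcal D),\qquad\mathcal D=\tfrac12\sum_j\operatorname{Tr}[K_{j+1}K_j^{-1}-I],$$
where $\mathcal A$ and $\mathcal D$ do not depend on the temperatures. Here $k_B\bar T\mathcal D$ is the work that the cycle would dissipate in a single bath at temperature $\bar T$. It is nonnegative, since the eigenvalues of the matrices $K_{j+1}K_j^{-1}$ are positive and their total product is $1$.

For $\mathcal A>0$, define $\eta=1-\mathcal D/(\tau\mathcal A)$. Like the efficiency in [4], this measures the work against its dissipation-free part, not against the heat drawn from the hot bath.

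Let $\tau_N$ be the value of $\tau$ at which $\alpha=\pi/N$. Inverting (3), with $s=\sin^2(\pi/N)$,
$$\tau_N^2=1-\frac{w_N^3}{2-w_N},\qquad w_N=\frac{\sqrt{1+6s-7s^2}-1-s}{2s}.$$
For $N\ge19$ we have $\tau_N<3/5$. Applying (ii) at $\tau_N$ shows that every $N$-stroke cycle obeys the discrete isoperimetric inequality $\mathcal D\ge\tau_N\mathcal A$. By Section III B, this fails for some cycle if $\tau_N$ is replaced by any larger constant. Hence, *for $N\ge19$ and all temperatures,*
$$\sup\eta=1-\frac{\tau_N}{\tau},\qquad\tau_N=\frac{4\pi}N+O(N^{-3}).\tag{18}$$
This has the same form as the bound $1-4\pi t_c/t_f$ proposed in [4], with the number of strokes in place of the period.

### E. Additional degrees of freedom

Equations (1) and (2) make sense in any dimension. Consider two strokes, and put $X=K_1-K_2$. Along the segment $K=K_2+sX$ we have $\mathcal W=\frac12\int_0^1\operatorname{Tr}[X\,\partial_s\Sigma]\,ds$. Write $X=KZ+ZK$ with $Z$ symmetric. Differentiating (1) gives
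$$\operatorname{Tr}[X\,\partial_s\Sigma]=-\operatorname{Tr}[Z(X\Sigma+\Sigma X)]=-2\operatorname{Tr}[ZKZ\Sigma]-2k_B\operatorname{Tr}[ZTZ]\le0 .$$
Thus *no two-stroke engine exists in any dimension.*

Three strokes are different. Start with $k_BT=\operatorname{diag}(1,0,0)$ and
$$K_j=\begin{pmatrix}K_0&\epsilon(K_0+\kappa I)u_j\\ \epsilon u_j^{\mathsf T}(K_0+\kappa I)&\kappa\end{pmatrix},\qquad K_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},$$
where $u_1=0$, $u_2=(1,0)^{\mathsf T}$ and $u_3=(0,-8)^{\mathsf T}$. At $\epsilon=0$, the only nonzero block of the covariance is
$$\Sigma_0=\frac1{12}\begin{pmatrix}7&-2\\-2&1\end{pmatrix}.$$
To first order in $\epsilon$, the off-diagonal block of $\Sigma_j$ is $-\epsilon(K_0+\kappa I)^{-1}\Sigma_0(K_0+\kappa I)u_j$. Therefore
$$\mathcal W=-\epsilon^2\sum_j(u_j-u_{j+1})^{\mathsf T}\Sigma_0(K_0+\kappa I)u_j+O(\epsilon^3)=\epsilon^2\Big(1-\frac{55}{12}\kappa\Big)+O(\epsilon^3).$$
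This is positive for $\kappa=1/5$ and small $\epsilon$, and it stays positive under small changes of $T$. Hence *with $T=\operatorname{diag}(T_1,T_2,T_2)$ and $T_1/T_2$ large enough, the least number of strokes is three.*

## IV. Concluding remarks

The minimal period of a gyrator engine depends on how tightly the particle may be confined. The minimal number of strokes depends only on the ratio of the temperatures. For ratios up to four it is attained by infinitesimal cycles, while at very large ratios a large cycle does strictly better.

The three-stroke results can also be read as a matrix inequality. If $K_jY_j+Y_jK_j=2K_{j+1}$, then $\mathcal W=\frac{k_B}2\sum_j\operatorname{Tr}[T(I-Y_j)]$. Since the $K_j$ may be rotated together, we have shown that $Y_1+Y_2+Y_3\succeq3I$ for $2\times2$ matrices, and that this fails for $3\times3$ matrices. The scalar case is $b/a+c/b+a/c\ge3$.

Several questions remain. For $4<T_1/T_2<2.2\times10^5$ we have given only upper and lower bounds on $N_{\min}$, and we have not located the ratio at which four strokes first succeed. Our impossibility results assume centered quadratic traps and complete relaxation. Whether anharmonic traps or interrupted relaxation can save strokes is left open.

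## Appendix

**Proof of (13).** We have
$$\frac{\sin(\varphi+s)-\sin\varphi}{\cos(\varphi+s)}=\sin s+(1-\cos s)\Big[\tan\varphi+\frac{\sin s}{\cos\varphi\cos(\varphi+s)}\Big].$$
Both cosines in the last denominator are at least $4/5$. Integrating from $0$ to $x$,
$$\begin{aligned}2B&\le2(1-\cos x)+2\tan\varphi\,(x-\sin x)+\tfrac{25}{16}(1-\cos x)^2\\&\le x^2+\frac{\tan\varphi}3x^3+x^4\Big(-\frac1{12}+\frac{x^2}{360}+\frac{|x|\tan\varphi}{60}+\frac{25}{64}\Big).\end{aligned}$$
For $|x|<0.644$ and $\tan\varphi\le3/4$, the last bracket is less than $0.32$.

**Proof of (17).** Let $b=\langle p^2\rangle=\langle xp\rangle\le m_2$. Since $p$ is a pure first harmonic and $N\ge5$,
$$\langle p^3\rangle=0,\qquad\langle p^4\rangle=\tfrac32b^2,\qquad\max|p|\le\sqrt{2b}.$$
Thus $m_3=\langle r(x^2+xp+p^2)\rangle$. Because $\langle r\rangle=0$, $|m_3|$ is at most $R$ times the sum of the standard deviations of $x^2$, $p^2$ and $xp$. The first two add up to at most $\sqrt{q^2-b^2}+b/\sqrt2\le\sqrt{3/2}\,q$. For the third,
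$$\operatorname{Var}(xp)\le\sqrt{3/2}\,qb-b^2\le\tfrac38q^2.$$
As $\sqrt{3/2}+\sqrt{3/8}<2$, the first inequality follows.

Next, $x^2=p^2+(x+p)r$ gives $q\le\sqrt{3/2}\,m_2+R\max|x+p|$. The $x_j$ have mean zero and lie in an interval of length $\ell=0.644$, so $|x_j|\le\ell$ and $m_2\le\ell^2/4$. Hence $\max|x+p|\le(1+1/\sqrt2)\ell<1.1$.

**The four-stroke cycle.** Write $T=(T_1-T_2)\operatorname{diag}(1,0)+T_2I$ and use linearity. Let $c_j$ and $g_j$ be the $(1,2)$ and $(2,2)$ entries of $K_j$. For $k_BT=\operatorname{diag}(1,0)$, the corresponding entries of $\Sigma_j$ are $-c_jg_j$ and $c_j^2$, each divided by $\operatorname{Tr}K_j\det K_j$. The $(1,1)$ entry of $K_j$ is constant, so
$$2\mathcal W=\sum_j\frac{c_j\,[\,2g_jc_{j+1}-c_j(g_j+g_{j+1})\,]}{\operatorname{Tr}K_j\,\det K_j}=0+\frac3{790}-\frac2{3105}-\frac1{448}>9.2\times10^{-4}.$$
For $k_BT=I$ we have $\Sigma_j=K_j^{-1}$, and
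$$2\mathcal W=8-\Big(201+\frac{544}{395}+\frac{51}{46}+\frac{45}{32}\Big)>-197 .$$

## References

[1] R. Filliger and P. Reimann, Phys. Rev. Lett. **99**, 230602 (2007).

[2] O. Movilla Miangolarra, A. Taghvaei, R. Fu, Y. Chen and T. T. Georgiou, *Energy harvesting from anisotropic fluctuations*, Phys. Rev. E **104**, 044101 (2021).

[3] A. G. Frim and M. R. DeWeese, *A geometric bound on the efficiency of irreversible thermodynamic cycles*, arXiv:2112.10797.

[4] J. Ventura Siches, O. Movilla Miangolarra and T. T. Georgiou, *Refined bounds on energy harvesting from anisotropic fluctuations*, arXiv:2402.01973.

[5] P. Zhao and G. Xu, *When does a Brownian gyrator have a minimum cycle period for positive work?*, arXiv:2612.36089.

[6] J. Nulton, P. Salamon, B. Andresen and Q. Anmin, *Quasistatic processes as step equilibrations*, J. Chem. Phys. **83**, 334 (1985).

[7] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. **18**, Part 1, 1 (1970).

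[8] T. Popoviciu, *Sur certaines inégalités qui caractérisent les fonctions convexes*, An. Şti. Univ. Al. I. Cuza Iaşi **11B**, 155 (1965).

[9] K. Fan, O. Taussky and J. Todd, *Discrete analogs of inequalities of Wirtinger*, Monatsh. Math. **59**, 73 (1955).

[10] J. von Neumann and I. J. Schoenberg, *Fourier integrals and metric geometry*, Trans. Amer. Math. Soc. **50**, 226 (1941).

[11] R. L. Frank and P. Ivanisvili, *Sharp log-Sobolev inequalities on finite cyclic groups*, preprint (2026).
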